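\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\numberwithin{table}{section}

\newcommand{\off}{\mathrm{off}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\la}{\lambda}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}

\title{\bf On the number of Jacobi rotations needed after low precision
preconditioning: the case of simple eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

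\begin{abstract}
After preconditioning in a low precision $\upsilon$, Jacobi's method starts from an
$n\times n$ symmetric matrix whose off-diagonal part is $O(\upsilon)$. We ask for the least
number $R_n(K)$ of Jacobi rotations that reduce this part to $O(\upsilon^K)$. The count
refers to exact arithmetic and to the limit $\upsilon\to0$, with $n\ge3$ fixed and the
eigenvalues simple and separated. Let $N=n(n-1)/2$. We prove that
$R_n(3)=2N-\lfloor n^2/4\rfloor$; the order $K=3$ is the one that corresponds to two
consecutive IEEE formats. For every $K$, we show that $S(K)=\lim_{n\to\infty}R_n(K)/N$ is
given exactly by an extremal problem on finite metric spaces. This yields
$S(K)=1,\frac32,2,\frac{11}5,\frac94,\frac52$ for $K=2,\ldots,7$, and
$\ln K\le S(K)\le1.124\ln K+2.5$ for all $K$. The upper bound comes from a quasi-cyclic
ordering built on the Fano plane. Its local convergence exponent per sweep exceeds $2.435$
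in every dimension, so Mascarenhas's exponent $3^{4/5}\approx2.408$ is not optimal. For
almost all data, the lower bounds also apply to adaptive pivot rules. A rounding error
bound for the resulting orderings is given under a gap condition.
\end{abstract}

\section{Introduction}\label{Sec:Int}

Jacobi's method diagonalizes a real symmetric matrix by plane rotations, each of which
annihilates one pair of off-diagonal entries. It is valued for its accuracy
\cite{DV}, and its cost is usually counted in sweeps of $N=n(n-1)/2$ rotations. Close to a
diagonal matrix with simple eigenvalues, every cyclic ordering converges at least
quadratically per sweep \cite{Wilkinson}. Sharper estimates for the serial orderings, which
also cover multiple eigenvalues, can be found in \cite{Hari}.

Mixed precision preconditioning has made this local phase the main part of the iteration.
Zhang and Bai \cite{ZB} compute eigenvectors of $A$ in a low precision $\upsilon$,
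orthogonalize them in a high precision $\omega$ to obtain $Q$, and apply the cyclic Jacobi
method to $Q^TAQ$, whose off-diagonal part is $O(\|A\|\upsilon)$. Related algorithms, with an
emphasis on the singular value decomposition or on relative accuracy, are studied in
\cite{GMS,HTWZ,ZTW}. Shao and Nakatsukasa \cite{SN} recently proposed an adaptive pivot rule
for the preconditioned matrix, aimed at accurate eigenvalues. Arithmetic and communication
costs of Jacobi's method are analyzed in \cite{DLSW}.

The experiments in \cite[Table 6.1]{ZB} show a marked regularity. On the three test
families with distinct eigenvalues, passing from single to double precision always takes
between $1.98N$ and $2.11N$ rotations. This agrees with quadratic convergence, because
$\upsilon^3<\omega<\upsilon^2$: one sweep is not quite enough, and so a second one is paid
for in full. It is natural to ask how much of the second sweep is really needed. More
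generally, \emph{what is the least number of Jacobi rotations that turns precision $\upsilon$
into precision $\upsilon^K$?}

The closest earlier work is that of Mascarenhas \cite{Mascarenhas}. He observed that
different parts of the matrix converge at different speeds. By visiting diagonal blocks more
often than the other blocks, he obtained cubic convergence per quasi-sweep of $1.25$ sweeps,
that is, the exponent $3^{4/5}\approx2.408$ per sweep. Rhee and Hari \cite{RH} proved global
convergence and sharp asymptotic bounds for a method of this class. All of our orderings use
Mascarenhas's idea of revisiting diagonal blocks. We know of no larger exponent valid in
every dimension, and of no earlier nontrivial lower bound on the number of rotations in this
local phase.

In this paper, we denote by $R_n(K)$ the least number of exact Jacobi rotations that reduce
the off-diagonal part of $\Lambda+\upsilon E$ to $O(\upsilon^K)$ as $\upsilon\to0$, for every
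diagonal $\Lambda$ with distinct diagonal entries and every symmetric $E$ with zero
diagonal. Here $n\ge3$ and $K\ge2$ are integers. The ratio $R_n(K)/N$ is nondecreasing in
$n$, and we call its limit $S(K)$. Our results are the following.
\begin{itemize}
\item $R_n(3)=2N-\lfloor n^2/4\rfloor$ for every $n\ge3$ (Theorem \ref{thm:cubic}). Thus
about half of the second sweep is necessary, and the other half is not.
\item Start from $n$ points at mutual distance $1$ and increase one distance at a time,
never violating the triangle inequality, until all distances equal $K$. The least number of
changes is $(S(K)+o(1))N$ as $n\to\infty$ (Theorem \ref{thm:sharp}).
\item $S(K)=1,\frac32,2,\frac{11}5,\frac94,\frac52$ for $K=2,\ldots,7$
(Theorem \ref{thm:values}). For large $n$, cyclic orderings need $1,2,2,3,3,3$ complete
sweeps for these orders (Proposition \ref{prop:sweeps}).
\item A quasi-cyclic ordering has local convergence exponent above $2.435$ per sweep for
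every $n\ge3$ (Theorem \ref{thm:fano}). On the other hand, $S(K)\ge\ln K$, so an exponent that
holds uniformly in $n$ cannot exceed $e\approx2.718$ (Theorem \ref{thm:e}).
\end{itemize}
Upper bounds of this kind follow from estimates of magnitudes. Lower bounds require more,
since the terms that refill an annihilated entry might cancel. We show that the terms coming
from paths without repeated indices never cancel identically, and that for large $n$ these
paths suffice.

Our notation is close to that of \cite{ZB}. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the
spectral and Frobenius norms, $\off(G)$ for the matrix $G$ with its diagonal set to zero, and
$|G|$ for the matrix of absolute values. Inequalities between matrices are entrywise. For
symmetric $G$, we put $d(G)=\min_{i\ne j}|\la_i(G)-\la_j(G)|$. A \emph{pair} is an unordered
pair of distinct indices, and a set of pairs is regarded as a graph on $\{1,\ldots,n\}$.
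Finally, $\ln^+x=\max\{0,\ln x\}$.

Section \ref{Sec:Pre} collects the known facts that we use. Section \ref{Sec:Lev} attaches
an integer level to each matrix entry and gives the error analysis of an arbitrary pivot
sequence. Section \ref{Sec:Sharp} shows that the levels predict the optimal count for large
$n$. Section \ref{Sec:Small} treats $K\le7$, Section \ref{Sec:Exp} treats large $K$, and
Section \ref{Sec:Con} states what remains open.

\section{Preliminaries}\label{Sec:Pre}

A \emph{Jacobi step} with pivot $\{p,q\}$ replaces a symmetric matrix $A$ with
$a_{pp}\ne a_{qq}$ by $B=J^TAJ$. Here $J$ is the rotation in the $(p,q)$ plane whose angle
satisfies $|\theta|<\pi/4$ and $\tan2\theta=2a_{pq}/(a_{qq}-a_{pp})$. With $c=\cos\theta$ and
$s=\sin\theta$, we have
\begin{equation}\label{eq:step}
b_{pq}=0,\qquad b_{pm}=c\,a_{pm}-s\,a_{qm},\qquad b_{qm}=s\,a_{pm}+c\,a_{qm}\quad(m\ne p,q).
\end{equation}
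Entries outside rows and columns $p,q$ do not change. Moreover,
\begin{equation}\label{eq:angle}
\|\off(B)\|_F\le\|\off(A)\|_F,\qquad
|s|\le\tfrac12|\tan2\theta|=\frac{|a_{pq}|}{|a_{pp}-a_{qq}|}.
\end{equation}

Two facts from \cite{ZB} connect our estimates with the mixed precision algorithm; they
are not used in the proofs. First, the computed preconditioned matrix $T_0$ satisfies
$\|\off(T_0)\|_F\le\psi_1\|A\|\upsilon$, where $\psi_1$ is bounded in terms of $n$
\cite[Section 4]{ZB}. Second, a step computed in precision $\omega$ has the form
\begin{equation}\label{eq:fl}
A_{k+1}=J_k^TA_kJ_k+Y_k,
\end{equation}
where $J_k$ is the exact Jacobi rotation of $A_k$, and $Y_k$ is symmetric with
$\|Y_k\|_F=O(\omega)\|A_k\|_F$ \cite[Lemma 3.5]{ZB}.

We also need four classical combinatorial results.

\begin{lemma}\label{lem:comb}
\begin{enumerate}
\item[\rm(a)] {\rm(Mantel, Tur\'an; see \cite{AS})} A graph on $n$ vertices with no clique
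on $r+1$ vertices has at most $(1-1/r)n^2/2$ edges.
\item[\rm(b)] {\rm(Caro, Wei; see \cite{AS})} Every graph has an independent set with at
least $\sum_v1/(1+\deg v)$ vertices.
\item[\rm(c)] {\rm(Ramsey; see \cite{GRS})} Given $r$ and $h$, every coloring of the edges
of a sufficiently large complete graph with $r$ colors has a monochromatic clique on $h$
vertices. For $r=2$ and $h=3$, six vertices suffice.
\item[\rm(d)] {\rm(Erd\H{o}s \cite{Erdos})} Given $m$, $h$ and $\eta>0$, if $n$ is
sufficiently large, then every subset of $\{1,\ldots,n\}^m$ with at least $\eta n^m$ elements
contains a product $V_1\times\cdots\times V_m$ with $|V_1|=\cdots=|V_m|=h$.
\end{enumerate}
\end{lemma}

\section{Arbitrary pivot sequences in floating point arithmetic}\label{Sec:Lev}

In this section, we define the order and the levels of a pivot sequence. We then bound the
off-diagonal part of the iterates in terms of the levels.

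\subsection{Order and levels}

Let $n\ge3$. A \emph{pivot sequence} is a finite sequence of pairs, with repetitions
allowed. Apply the corresponding exact Jacobi steps to $\Lambda+\upsilon E$, where
$\Lambda=\diag(\la_1,\ldots,\la_n)$ has distinct diagonal entries and $E$ is symmetric with
zero diagonal. The sequence \emph{has order $K$} if, for all such $\Lambda$ and $E$, the
off-diagonal part of the result is $O(\upsilon^K)$ as $\upsilon\to0$. Thus $R_n(K)$ is the
least length of a sequence of order $K$.

Choosing the pivots adaptively does not help for typical data.

\begin{proposition}\label{prop:adaptive}
Fix $n$ and $K$. For almost every $(\Lambda,E)$, there are $\gamma,\upsilon_0>0$ with the
following property. If $0<\upsilon<\upsilon_0$, then every matrix $B$ obtained from
$\Lambda+\upsilon E$ by fewer than $R_n(K)$ exact Jacobi steps satisfies
$\|\off(B)\|_F\ge\gamma\upsilon^{K-1}$.
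\end{proposition}

\begin{proof}
For a fixed pivot sequence, $B$ is analytic at $\upsilon=0$, and its Taylor coefficients are
rational functions of $(\Lambda,E)$. If the sequence does not have order $K$, then some
off-diagonal coefficient of degree less than $K$ is not identically zero. It is therefore
nonzero almost everywhere. There are only finitely many sequences of length less than
$R_n(K)$.
\end{proof}

Fix a \emph{cap} $K\in\{2,3,\ldots\}\cup\{\infty\}$. Given a pivot sequence, we assign to each
pair a \emph{level} $\ell_{pq}$ that changes in time. Initially all levels equal $1$. A step
with pivot $\{p,q\}$ changes only the level of the pivot, by the rule
\begin{equation}\label{eq:level}
\ell_{pq}\leftarrow\min\Big\{K,\ \min_{m\ne p,q}(\ell_{pm}+\ell_{mq})\Big\}.
\end{equation}
By induction, the levels never decrease, and at all times they satisfy
\begin{equation}\label{eq:tri}
\ell_{pq}\le\ell_{pm}+\ell_{mq}.
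\end{equation}
Thus the levels form a metric, and a step increases one distance as far as the triangle
inequality and the cap allow. We write $\ell^{(k)}$ for the levels after $k$ steps.

A step is \emph{idle} if it does not change the level of its pivot. Idle steps do not depend
on the matrix, and deleting them does not affect the levels. Let $L_n(K)$ be the least number
of steps that bring all levels to $K$. Visiting every pair once at least doubles the smallest
level, up to the cap. Hence
\begin{equation}\label{eq:log2}
L_n(K)\le\lceil\log_2K\rceil N.
\end{equation}

\subsection{Error analysis}

The next lemma shows that the entries of level $i$ are of the $i$th order of smallness. Its
constants depend neither on $n$ nor on the pivot sequence. As in \cite{Wilkinson}, the proof
follows each entry from its last annihilation.

\begin{lemma}\label{lem:upper}
Consider a pivot sequence of length $R$ that has no idle steps for the cap $K$. Let
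$A_0,\ldots,A_R$ be symmetric matrices satisfying \eqref{eq:fl}, let $d=d(A_0)>0$, and let
$\beta=\sum_k\|Y_k\|_F$. Suppose that, for some $0\le x\le1/3$,
\[
\|\off(A_0)\|_F\le\frac{dx}{44},\qquad \beta\le\frac{dx^K}{80K^2},
\]
where the second condition means $\beta=0$ if $K=\infty$. Then, for all $k$ and $i$, the part
of $A_k$ on the pairs with $\ell^{(k)}_{pq}=i$ has Frobenius norm at most $dx^i/(40i^2)$.
\end{lemma}

\begin{proof}
By \eqref{eq:angle}, we have $\|\off(A_k)\|_F\le\|\off(A_0)\|_F+\beta$. Weyl's inequality
then places the sorted diagonal entries of $A_k$ within
$\|\off(A_0)\|_F+2\beta\le d/4$ of the sorted eigenvalues of $A_0$. Hence they are at least
$d/2$ apart, and the rotation with pivot $\{p,q\}$ has $|s|\le2|a^{(k)}_{pq}|/d$.

Let $M_i^{(k)}$ be the matrix with zero diagonal whose $(p,q)$ entry is the maximum of
$|a_{pq}^{(t)}|$ over all $t\le k$ with $\ell_{pq}^{(t)}=i$. The entry is zero if there is no
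such $t$. Put $W=\sum_k|Y_k|$, so that $\|W\|_F\le\beta$. We claim that
\begin{equation}\label{eq:M}
M_i^{(k+1)}\le\delta_{i1}|\off(A_0)|+W+\frac2d\sum_{g+h\ge i}M_g^{(k)}M_h^{(k)},
\end{equation}
where $\delta_{i1}$ is the Kronecker symbol.

Let $t\le k+1$ and $\ell^{(t)}_{pq}=i$. If $i=1$, then $\{p,q\}$ has not yet been a pivot, and
we follow its entry from the start. Otherwise we follow the entry from its last annihilation.
In both cases its level is $i$ throughout. The errors $Y_k$ add at most $W_{pq}$ to its
absolute value. Apart from them, the entry changes only in steps with a pivot $\{p,m\}$ or
$\{m,q\}$. By \eqref{eq:step}, such a step increases its absolute value by at most
\[
\frac2d\,|a_{pm}|\,|a_{mq}|\le\frac2d\,(M_g^{(k)})_{pm}(M_h^{(k)})_{mq},
\]
where $g$ and $h$ are the levels of $\{p,m\}$ and $\{m,q\}$ just before the step. We have
$g+h\ge i$ by \eqref{eq:tri}. The step is not idle, so it raises one of these two levels.
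Therefore each triple $(m,g,h)$ occurs at most once, which proves \eqref{eq:M}.

We now show by induction on $k$ that $\|M_i^{(k)}\|_F\le dx^i/(40i^2)$ for all $i\le K$. This
is clear for $k=0$. For $j\ge2$,
\[
\sum_{g+h=j}\frac1{g^2h^2}=\frac1{j^2}\sum_{g+h=j}\Big(\frac1g+\frac1h\Big)^2
\le\frac{2\pi^2}{3j^2}<\frac{6.6}{j^2}.
\]
Let $i'=\max\{i,2\}$. Since $x\le1/3$, the last term in \eqref{eq:M} has norm at most
\[
\frac{d}{800}\sum_{j\ge i'}\frac{6.6\,x^j}{j^2}\le\frac{dx^{i'}}{80\,i'^2}.
\]
The same bound holds for $\beta$, because $i'\le K$. This completes the induction step for
$i\ge2$. For $i=1$, we obtain $dx/44+dx^2/160\le dx/40$.
\end{proof}

\begin{theorem}\label{thm:upper}
Consider a pivot sequence of length $R$ without idle steps, and let $A_k$, $d>0$ and $\beta$
be defined as in Lemma {\rm\ref{lem:upper}}. Suppose that $\|\off(A_0)\|_F\le d/132$.
\begin{enumerate}
\item[\rm(a)] If the cap $K$ is finite, all final levels equal $K$, and
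$\beta\le d/(80K^23^K)$, then
\[
\|\off(A_R)\|_F\le
\max\Big\{\frac{d}{40K^2}\Big(\frac{44\|\off(A_0)\|_F}{d}\Big)^{K},\ 2\beta\Big\}.
\]
In particular, the sequence has order $K$, and so $R_n(K)\le L_n(K)$.
\item[\rm(b)] If $K=\infty$, $\beta=0$, and all final levels are at least $\kappa$, then
$\|\off(A_R)\|_F\le d\,(44\|\off(A_0)\|_F/d)^\kappa$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), apply Lemma \ref{lem:upper} with
$x=\max\{44\|\off(A_0)\|_F/d,\ (80K^2\beta/d)^{1/K}\}$. For (b), take
$x=44\|\off(A_0)\|_F/d$ and sum the bounds of the lemma over $i\ge\kappa$.
\end{proof}

\begin{remark}
For $K=2$, part (a) bounds the result of one sweep in any cyclic ordering by
$\max\{12.1\,\|\off(A_0)\|_F^2/d,\,2\beta\}$. The factor of order $\sqrt N$ in the estimates for
general orderings in \cite{Wilkinson} and \cite[Section 3.3.1]{ZB} is absent. The price is the
threshold $d/132$ in place of $d/4$.
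\end{remark}

\section{Sharpness of the levels for large matrices}\label{Sec:Sharp}

In this section, we prove that $R_n(K)$ and $L_n(K)$ are asymptotically equal for each fixed
$K$. All Jacobi steps are exact.

\subsection{Terms that cannot cancel}

A \emph{path} is a sequence of at least two distinct indices, identified with its reversal.
Its length is its number of edges. Given a pivot sequence, we define which paths are
\emph{present} at each time. Initially these are the paths of length one. A step with pivot
$\{p,q\}$ has the following effect.
\begin{itemize}
\item A path becomes present if, before the step, it is the concatenation of two present
paths, one of which has ends $p,q$.
\item All paths with ends $p,q$ cease to be present.
\item Every other path keeps its status.
\end{itemize}

\begin{lemma}\label{lem:path}
If a path of length $m$ is present at the end of a pivot sequence, then the sequence does not
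have order $m+1$.
\end{lemma}

\begin{proof}
Relabel the indices so that the path is $0,1,\ldots,m$, and let $E$ be its adjacency matrix.
A step whose pivot contains an index outside the path has a zero pivot entry and does
nothing. We claim that at all times
\[
a_{ii}=\la_i+O(\upsilon),\qquad
a_{ij}=y_{ij}\upsilon^{j-i}+O(\upsilon^{j-i+1})\quad(0\le i<j\le m).
\]
Initially this holds with $y_{i,i+1}=1$ and all other $y_{ij}$ equal to zero. For a pivot
$p<q$, we have $c=1+O(\upsilon^2)$ and
$s=y_{pq}\upsilon^{q-p}/(\la_q-\la_p)+O(\upsilon^{q-p+1})$. Substitution in \eqref{eq:step}
preserves the claim, and the only coefficients that change are
\begin{equation}\label{eq:y}
y_{pq}\leftarrow0,\qquad
y_{pj}\leftarrow y_{pj}+\frac{y_{pq}y_{qj}}{\la_p-\la_q}\ \ (j>q),\qquad
y_{iq}\leftarrow y_{iq}+\frac{y_{ip}y_{pq}}{\la_q-\la_p}\ \ (i<p).
\end{equation}

Call a map $\pi:\{i+1,\ldots,j-1\}\to\{i,\ldots,j\}$ a \emph{forest on $[i,j]$} if iterating
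it leads every point to $i$ or $j$. Put
\[
f_\pi=\prod_{i<k<j}\frac1{\la_{\pi(k)}-\la_k},
\]
where an empty product equals $1$. A forest on $[p,q]$ and a forest on $[q,j]$, together with
$\pi(q)=p$, give a forest on $[p,j]$. Likewise, forests on $[i,p]$ and $[p,q]$, together with
$\pi(p)=q$, give a forest on $[i,q]$. By \eqref{eq:y} and induction, each $y_{ij}$ is
therefore a combination of the $f_\pi$ with nonnegative integer coefficients. Moreover, some
coefficient is positive whenever the path $i,\ldots,j$ is present.

At the end, then, $y_{0m}=\sum_\pi n_\pi f_\pi$ with all $n_\pi\ge0$ and some $n_{\pi_0}\ge1$.
Give the points $1,\ldots,m-1$ distinct ranks $\rho(k)\in\{1,\ldots,m-1\}$ such that
$\rho(\pi_0(k))<\rho(k)$, where $\rho(0)=\rho(m)=0$. This is possible because $\pi_0$ is a
forest. Set $\la_0=0$, $\la_m=1$, and $\la_k=\tau^{\rho(k)}$ for $0<k<m$. For any forest $\pi$,
\[
f_\pi\prod_{0<k<m}(-\la_k)=\prod_{0<k<m}\frac{\la_k}{\la_k-\la_{\pi(k)}}.
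\]
As $\tau\to\infty$, this tends to $1$ if $\rho(\pi(k))<\rho(k)$ for all $k$, and to $0$
otherwise. Hence $y_{0m}\prod_k(-\la_k)$ tends to a positive integer. For large $\tau$ we have
$y_{0m}\ne0$, and $a_{0m}$ is not $O(\upsilon^{m+1})$.
\end{proof}

The levels \eqref{eq:level} are lengths of walks, which may repeat indices. To obtain paths,
we modify the rule. Let $K$ be finite and $n\ge K+2$. The \emph{upper levels} $\hat\ell_{pq}$
start at $1$, and a step with pivot $\{p,q\}$ sets
\[
\hat\ell_{pq}\leftarrow\min\{K,\ \mu_{pq}\},
\]
where $\mu_{pq}$ is the $K$th smallest of the $n-2$ numbers $\hat\ell_{pm}+\hat\ell_{mq}$,
$m\ne p,q$. As before, the upper levels never decrease, and at all times
\begin{equation}\label{eq:robust}
\hat\ell_{pq}\le\mu_{pq}.
\end{equation}

\begin{lemma}\label{lem:robust}
If $n\ge K+2$ and a pivot sequence has order $K$, then all of its final upper levels
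equal $K$.
\end{lemma}

\begin{proof}
Call a path \emph{alive} if it is a concatenation of one or more present paths, called its
pieces. Consider a step with pivot $\{p,q\}$. Since a path has distinct indices, at most one
piece has ends $p,q$. If there is such a piece and it has a neighboring piece, then the two
merge into a present path. Thus an alive path stays alive if its ends are not $p,q$, and also
if it is a concatenation of two alive paths.

We prove the following statement by induction on time. If $\hat\ell_{pq}=a<K$, and $F$ is a
set of at most $K-a$ indices other than $p,q$, then some alive path from $p$ to $q$ has length
at most $a$ and avoids $F$.

Initially the path of length one will do. After a step, only the pivot $\{p,q\}$ needs
attention. Let its new upper level be $a<K$. There are at least $K$ indices $m$ for which
$a_1=\hat\ell_{pm}$ and $a_2=\hat\ell_{mq}$ satisfy $a_1+a_2\le a$. Choose one outside $F$.
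We have $|F|+1\le K-a_1$. Hence, before the step, there is an alive path $P_1$ from $p$ to $m$
of length at most $a_1$ that avoids $F\cup\{q\}$. We also have $|F|+a_1\le K-a_2$. Hence there
is an alive path $P_2$ from $m$ to $q$ of length at most $a_2$ that avoids $F$ and all indices
of $P_1$ except $m$. The concatenation of $P_1$ and $P_2$ is a path, and it is alive after the
step. This completes the induction.

If some final upper level were less than $K$, then a path of length less than $K$ would be
present at the end. This contradicts Lemma \ref{lem:path}.
\end{proof}

\subsection{Passage to large dimension}

\begin{theorem}\label{thm:sharp}
For every integer $K\ge2$, the ratio $R_n(K)/N$ is nondecreasing in $n$ and has a finite limit
$S(K)$. For all $n\ge3$,
\[
R_n(K)\le L_n(K)\le S(K)N.
\]
Consequently, $S(K)=\lim_{n\to\infty}L_n(K)/N$.
\end{theorem}

\begin{proof}
Take a sequence of order $K$ on $n\ge4$ indices and delete all pivots containing a given index.
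The result has order $K$ on the other indices, as one sees by letting the corresponding row of
$E$ vanish. Summing over the deleted index gives $nR_{n-1}(K)\le(n-2)R_n(K)$, which is the
stated monotonicity. Theorem \ref{thm:upper} and \eqref{eq:log2} give $R_n(K)\le L_n(K)$ and
the finiteness of the limit.

Fix $m\ge3$ and put $\nu=S(K)\binom m2$. It remains to prove that $L_m(K)\le\nu$. For large
$n$, take a sequence of order $K$ on $n$ indices of length $R_n(K)\le S(K)N$. Let
$U_{pq}\subset\{1,\ldots,K\}$ be the set of values taken by $\hat\ell_{pq}$. The pair $\{p,q\}$
is a pivot at least $|U_{pq}|-1$ times. Hence, for a uniformly random tuple
$(v_1,\ldots,v_m)$ of distinct indices, the nonnegative integer
\[
X=\sum_{i<j}\big(|U_{v_iv_j}|-1\big)
\]
has mean at most $\nu$. By Markov's inequality, $X\le\nu$ with probability at least
$1-\nu/(\lfloor\nu\rfloor+1)>0$. Neither this bound nor the number of possible families
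$(U_{v_iv_j})_{i<j}$ depends on $n$. So one family with $X\le\nu$ occurs for at least
$\eta n^m$ tuples, where $\eta>0$ is independent of $n$.

By Lemma \ref{lem:comb}(d), for large $n$ there are sets $V_1,\ldots,V_m$ of size $K$ such
that every tuple in their product has distinct entries and gives this family. In particular,
the sets are disjoint. At each time, define
\[
D_{ij}=\max\{\hat\ell_{pq}:p\in V_i,\ q\in V_j\}\qquad(i\ne j).
\]
These numbers never decrease. They start at $1$, and they end at $K$ by
Lemma \ref{lem:robust}. A step changes at most one of them. All pairs between $V_i$ and $V_j$
have the same set of values, so the total number of changes is at most $\nu$. Applying
\eqref{eq:robust} with the $K$ indices of $V_h$ gives $D_{ij}\le D_{ih}+D_{hj}$ at all times,
for distinct $i,j,h$.

Now list the pairs $\{i,j\}$ in the order in which the changes occur. This is a pivot sequence
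on $m$ indices of length at most $\nu$. By \eqref{eq:level} and induction, its levels are
never smaller than the corresponding $D_{ij}$. They therefore end at $K$.
\end{proof}

The upper levels also show that orderings which treat all pairs equally often cannot improve
on quadratic convergence uniformly in $n$.

\begin{proposition}\label{prop:sweeps}
Fix $j\ge1$. If $n$ is sufficiently large, then no sequence in which each pair is a pivot at
most $j$ times has order $2^j+1$.
\end{proposition}

\begin{proof}
Suppose that such a sequence has order $K=2^j+1$. By Lemma \ref{lem:comb}(c), there are $K+2$
indices all of whose pairs have the same set $U$ of upper levels. We have $|U|\le j+1$, and
$1,K\in U$ by Lemma \ref{lem:robust}. Let $a<b$ be consecutive elements of $U$. When the first
of these pairs moves from $a$ to $b$, all the others have upper level at most $a$. So $b\le2a$
by \eqref{eq:robust}. It follows that $K\le2^j$, a contradiction.
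\end{proof}

\section{Optimal counts for the standard pairs of precisions}\label{Sec:Small}

The iterates are analytic in $\upsilon$, so a target $O(\upsilon^\kappa)$ is the same as order
$\lceil\kappa\rceil$. We therefore associate the order $K=\lceil\ln\omega/\ln\upsilon\rceil$
with a pair of precisions. This gives $K=3$ from half to single, from single to double, and
from double to quadruple precision. It gives $K=5$ from half to double and from single to
quadruple precision, and $K=7$ from bfloat16 to double precision.

Our sequences are built as follows. Split the indices into groups whose sizes differ by at
most one. Let $\cZ$ be the class of pairs that lie inside a group, and divide the other pairs
into classes according to the groups that they join. A \emph{pass} over a class uses each of
its pairs once as a pivot, in any order, with idle steps omitted. Levels never decrease, so
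lower bounds valid before a pass may be inserted in \eqref{eq:level} throughout the pass. In
particular, a pass over $\cZ$ raises its levels to at least twice the previous minimum of all
levels. All lower bounds in this section are understood up to the cap.

\begin{theorem}\label{thm:cubic}
For every $n\ge3$, we have $R_n(2)=N$ and $R_n(3)=2N-\lfloor n^2/4\rfloor$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:path}, a sequence of order $2$ uses every pair. Together with
\eqref{eq:log2} and Theorem \ref{thm:upper}, this gives $R_n(2)=N$.

For order $3$, use two groups, and let $\cA$ be the class of the $\lfloor n^2/4\rfloor$ pairs
between them. The passes $\cZ,\cA,\cZ$ raise the levels of the respective classes to at least
$2$, $2+1$ and $2+2$. They use at most $2N-\lfloor n^2/4\rfloor$ rotations, and
Theorem \ref{thm:upper} applies.

Conversely, consider a sequence of order $3$. Suppose that the three pairs in $\{p,q,m\}$ are
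each used exactly once, with $\{p,q\}$ first. When the second of them is used, the paths
$p,m$ and $m,q$ are both present. Thus the path $p,m,q$ becomes present, and it stays present
to the end. This contradicts Lemma \ref{lem:path}. So the pairs used exactly once form a
triangle-free graph, and there are at most $\lfloor n^2/4\rfloor$ of them by
Lemma \ref{lem:comb}(a). All other pairs are used at least twice.
\end{proof}

\begin{remark}
Let $T_0$ be the preconditioned matrix of \cite{ZB}, and let $d=d(T_0)$. Suppose that
$\psi_1\|A\|\upsilon\le d/132$ and that the accumulated rounding error satisfies
$\beta\le d/19440$. By Theorem \ref{thm:upper}(a), the passes $\cZ,\cA,\cZ$ leave an
off-diagonal norm of at most $\max\{237(\psi_1\|A\|\upsilon)^3/d^2,\ 2\beta\}$, after at most
$3N/2$ rotations. For a fixed format, whether this meets a given tolerance depends on the
gap $d$.
\end{remark}

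For higher orders, Theorem \ref{thm:sharp} lets us work with the levels alone. We say that a
pair has the \emph{jump} $(a,b)$ if some step raises its level from $a$ to $b>a$. The jump is
\emph{long} if $b>3a$.

\begin{lemma}\label{lem:jump}
For every pivot sequence and every finite cap $K$, the following statements hold.
\begin{enumerate}
\item[\rm(a)] If the three sides of a triangle have jumps $(a_1,b_1)$, $(a_2,b_2)$ and
$(a_3,b_3)$, respectively, then $b_i\le a_j+a_k$ for some permutation $(i,j,k)$ of $(1,2,3)$.
\item[\rm(b)] There are at most $Kn/2$ long jumps.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), apply \eqref{eq:level} to the earliest of the three jumps. For (b), suppose that
$\{p,q\}$ and $\{p,m\}$ both have long jumps from the same level $a$, and that $\{p,q\}$ jumps
first. Just before this step, $\ell_{pm}\le a$, and so $\ell_{mq}\le2a$ by \eqref{eq:tri}. The
new level of $\{p,q\}$ is then at most $3a$, a contradiction. Thus, for each $a<K$, the pairs
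with a long jump from $a$ are disjoint.
\end{proof}

\begin{theorem}\label{thm:values}
The limits $S(K)=\lim_{n\to\infty}R_n(K)/N$ satisfy
\[
S(2)=1,\quad S(3)=\tfrac32,\quad S(4)=2,\quad S(5)=\tfrac{11}5,\quad S(6)=\tfrac94,\quad
S(7)=\tfrac52.
\]
\end{theorem}

\begin{proof}
The first two values follow from Theorem \ref{thm:cubic}, and $S(4)\le2$ follows from
\eqref{eq:log2}.

We first prove the remaining upper bounds. Let $z,a,b$ be lower bounds for the levels in the
classes $\cZ,\cA,\cB$. A pass over $\cZ$ replaces $z$ by twice the smallest of the bounds. The
effect of the other passes is found by listing the groups to which $m$ in \eqref{eq:level} can
belong.
\begin{itemize}
\item Take five groups, labeled modulo $5$. Let $\cA$ join labels that differ by $\pm1$, and
let $\cB$ join labels that differ by $\pm2$. The passes give $a\leftarrow\min\{a+z,a+b,2b\}$
and $b\leftarrow\min\{b+z,a+b,2a\}$.
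\item Take four groups. Let $\cB$ join group $1$ to group $2$ and group $3$ to group $4$, and
let $\cA$ contain the other pairs outside $\cZ$. The passes give $a\leftarrow a+\min\{b,z\}$
and $b\leftarrow\min\{b+z,2a\}$.
\item Take two groups, joined by $\cA$. A pass over $\cA$ gives $a\leftarrow a+z$.
\end{itemize}
Table \ref{tab:words} lists the resulting sequences. Its last column adds up the limiting
proportions of the classes, each counted once for every pass.

\begin{table}[ht]
\centering
\caption{Pivot sequences of orders $5$, $6$ and $7$.}\label{tab:words}
\begin{tabular}{ccccc}
\toprule
$K$ & groups & passes & bound after each pass & sweeps as $n\to\infty$\\
\midrule
$5$ & $5$ & $\cZ\cB\cA\cZ\cB\cA\cZ$ & $2,2,3,4,5,7,8$ &
$3\cdot\frac15+2\cdot\frac25+2\cdot\frac25=\frac{11}5$\\[3pt]
$6$ & $4$ & $\cZ\cB\cA\cZ\cB\cA\cZ$ & $2,2,3,4,6,7,8$ &
$3\cdot\frac14+2\cdot\frac14+2\cdot\frac12=\frac94$\\[3pt]
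$7$ & $2$ & $\cZ\cA\cZ\cA\cZ$ & $2,3,4,7,8$ & $3\cdot\frac12+2\cdot\frac12=\frac52$\\
\bottomrule
\end{tabular}
\end{table}

We turn to the lower bounds. Let $4\le K\le7$, and consider a sequence that brings all levels
to $K$. By Lemma \ref{lem:jump}(b), all but $O(n)$ pairs have no long jump. Each such pair has
at least two jumps. Let $\cH$ be the graph of those that have exactly two. The length of the
sequence is then at least
\begin{equation}\label{eq:count}
3N-|\cH|-O(n).
\end{equation}
A pair in $\cH$ takes the levels $1,2,K$ (type 2) or $1,3,K$ (type 3). By
Lemma \ref{lem:jump}(a), applied to the jumps $(1,3)$, no triangle has three sides of type 3.

For $K=4$, use $|\cH|\le N$.

For $K=5$, Lemma \ref{lem:jump}(a), applied to the jumps $(2,5)$, also excludes triangles with
three sides of type 2. By Lemma \ref{lem:comb}(c), $\cH$ has no clique on six vertices.

For $K=6$, a triangle in $\cH$ cannot have two sides of type 2. Indeed, all three second
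jumps end at $6$, while any two of their starting levels would have sum at most $5$. So the
pairs of type 2 in a clique of $\cH$ are disjoint. A clique on five vertices would therefore
contain a triangle of type 3, which is impossible.

For $K=7$, the jump $(2,7)$ is long. All pairs of $\cH$ thus have type 3, and $\cH$ is
triangle-free.

In the last three cases, Lemma \ref{lem:comb}(a) bounds $|\cH|/N$ by $\frac45$, $\frac34$ and
$\frac12$, respectively, up to $o(1)$. The lower bounds follow from \eqref{eq:count} and
Theorem \ref{thm:sharp}.
\end{proof}

\section{The convergence exponent}\label{Sec:Exp}

In this section, we study large orders. A strategy has \emph{exponent at least $\rho$} if,
for some $\gamma>0$ and all $t$, it reaches order at least $\gamma\rho^t$ within $tN$
rotations. Mascarenhas's exponent is easy to recover from the levels. With the four groups in
the proof of Theorem \ref{thm:values}, the passes $\cA,\cZ,\cB,\cZ$ take $(a,b,z)=(1,2,2)$ to
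$(3,6,6)$, at a cost of $5/4$ sweeps.

\subsection{A quasi-cyclic ordering based on the Fano plane}

Use eight groups, some of which are empty if $n<8$, and label them by the elements of the
field $\mathbb F_8$. Let $\xi\in\mathbb F_8$ satisfy $\xi^3=\xi^2+1$. Then $\xi$ has
multiplicative order $7$, and squaring this relation twice gives
\begin{equation}\label{eq:fano}
1=\xi^2+\xi^3=\xi^4+\xi^6=\xi+\xi^5.
\end{equation}
For $i\ge0$, let $\cC_i$ be the class of pairs whose labels differ by $\xi^i$. Thus
$\cC_{i+7}=\cC_i$. The seven classes are the points of the Fano plane, and \eqref{eq:fano}
lists the lines through one point. Algorithm \ref{alg:fano} runs through these classes
cyclically and returns to the diagonal blocks after every four of them.

\begin{algorithm}[ht]
\caption{A quasi-cyclic Jacobi method on eight groups.}\label{alg:fano}
\begin{algorithmic}[1]
\REQUIRE A symmetric matrix $A_0\in\mathbb R^{n\times n}$. Steps that are idle for the cap
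$\infty$ are omitted.
\FOR{$j=0,1,2,\ldots$}
\STATE Make a pass over $\cZ$.
\STATE Make passes over $\cC_{4j}$, $\cC_{4j+1}$, $\cC_{4j+2}$ and $\cC_{4j+3}$, in this order.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We call one execution of the loop a \emph{stage}.

\begin{theorem}\label{thm:fano}
Let $n\ge3$ and $r=1.7445$. The first $j$ stages of Algorithm {\rm\ref{alg:fano}} use at most
$(5j/8+1)N$ rotations. If $d=d(A_0)>0$ and $\|\off(A_0)\|_F\le d/132$, then in exact
arithmetic they produce a matrix $B$ with
\[
\|\off(B)\|_F\le d\,\Big(\frac{44\|\off(A_0)\|_F}{d}\Big)^{r^j/2.05}.
\]
Hence the exponent is at least $r^{8/5}>2.435>3^{4/5}$. Moreover,
$S(K)\le1.124\ln K+2.5$ for all $K\ge2$.
\end{theorem}

\begin{proof}
Each index shares its group with at most $(n-1)/8$ others, so $|\cZ|\le N/8$. In $j$ stages,
each $\cC_i$ receives at most $4j/7+1$ passes. The number of rotations is therefore at most
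\[
j|\cZ|+\Big(\frac{4j}7+1\Big)(N-|\cZ|)\le N+\frac j7\,(4N+3|\cZ|)\le\Big(\frac{5j}8+1\Big)N.
\]

Define an increasing sequence by
\[
(w_0,w_1,w_2,w_3)=(1,\ 1.0433,\ 1.1751,\ 1.5762),\qquad w_{i+4}=rw_i.
\]
It satisfies
\begin{equation}\label{eq:w}
w_{i+7}\le\min\{w_i+2r^j,\ w_{i+2}+w_{i+3},\ w_{i+1}+w_{i+5}\}\qquad(4j\le i\le4j+3).
\end{equation}
By homogeneity, it suffices to check this for $j=0$. Table \ref{tab:fano} does so, using
$w_4=1.7445$, $w_5=1.82003685$, $w_6=2.04996195$, $w_7=2.7496809$ and $w_8=r^2=3.04328025$.

\begin{table}[ht]
\centering
\caption{Verification of \eqref{eq:w}. The values $w_{i+7}$ are rounded up and the sums are
rounded down.}\label{tab:fano}
\begin{tabular}{ccccc}
\toprule
$i$ & $w_{i+7}$ & $w_i+2$ & $w_{i+2}+w_{i+3}$ & $w_{i+1}+w_{i+5}$\\
\midrule
0 & 2.7497 & 3.0000 & 2.7513 & 2.8633\\
1 & 3.0433 & 3.0433 & 3.3207 & 3.2250\\
2 & 3.1751 & 3.1751 & 3.5645 & 4.3258\\
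3 & 3.5762 & 3.5762 & 3.8699 & 4.7877\\
\bottomrule
\end{tabular}
\end{table}

Say that a class has the bound $w$ if all of its levels are at least $w/2.05$. We claim that,
after $j$ stages, $\cZ$ has the bound $r^j$, and $\cC_i$ has the bound $w_i$ for
$4j\le i\le4j+6$. This holds for $j=0$ because $w_6<2.05$.

Assume the claim for $j$. The smallest bound is $w_{4j}=r^j$, so the next pass over $\cZ$
gives it the bound $2r^j\ge r^{j+1}$. Now consider the passes over $\cC_i$ for
$i=4j,\ldots,4j+3$ in turn. Before the pass over $\cC_i$, the classes
$\cC_i,\ldots,\cC_{i+6}$ have the bounds $w_i,\ldots,w_{i+6}$. Let $\{p,q\}\in\cC_i$ and
$m\ne p,q$. By \eqref{eq:fano}, the pairs $\{p,m\}$ and $\{m,q\}$ belong, in some order, to
\[
(\cC_i,\cZ),\qquad(\cC_{i+2},\cC_{i+3}),\qquad(\cC_{i+1},\cC_{i+5})\qquad\text{or}\qquad
(\cC_{i+4},\cC_{i+6}).
\]
In each case the two bounds have sum at least $w_{i+7}$, by \eqref{eq:w} and the monotonicity
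of $w$. So after the pass, $\cC_i=\cC_{i+7}$ has the bound $w_{i+7}$. This proves the claim.

All levels after $j$ stages are thus at least $r^j/2.05$, and Theorem \ref{thm:upper}(b) gives
the estimate for $B$. The comparison of exponents follows from
$r^8>85.7>2.435^5>81=3^4$. Finally, take $j=\lceil\ln(2.05K)/\ln r\rceil$. With the cap $K$,
all levels equal $K$ after $j$ stages. Since $\ln r>0.5564$, we obtain
$L_n(K)\le(5j/8+1)N\le(1.124\ln K+2.5)N$.
\end{proof}

\subsection{A lower bound for all pivot sequences}

Lemma \ref{lem:jump}(b) already gives $S(K)\ge\log_3K$. To go further, we show that jumps with
a ratio close to $3$ force a proportional number of jumps with a small ratio.

Consider a sequence that brings all levels to a finite cap $K$. For real $t>0$, define the
graphs
\begin{align*}
\cG_t&=\{\text{pairs having a jump }(a,b)\text{ with }a\le t\text{ and }b>2.7t\},\\
\cH_t&=\{\text{pairs having a jump }(a,b)\text{ with }1.7t<a\le2t\text{ and }b\le4t\}.
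\end{align*}

\begin{lemma}\label{lem:GH}
For every $t>0$, we have $|\cG_t|\le2|\cH_t|+n$.
\end{lemma}

\begin{proof}
We may assume that $\cG_t$ is not empty, so that $1\le t<K/2.7$. Let $q_1,q_2,q_3$ be distinct
neighbors of an index $p$ in $\cG_t$. Let $(a_{ij},b_{ij})$ be the jump of $\{q_i,q_j\}$ with
$a_{ij}\le2t<b_{ij}$.

Apply Lemma \ref{lem:jump}(a) to the triangle $p,q_i,q_j$, with this jump and the two jumps
that define membership in $\cG_t$. The inequality $b_{ij}\le t+t$ is false. Hence
$2.7t<t+a_{ij}$, that is, $a_{ij}>1.7t$. The same lemma, applied to the triangle
$q_1,q_2,q_3$, gives $b_{ij}\le4t$ for at least one of its sides. That side belongs
to $\cH_t$.

So the neighborhood $\Gamma(p)$ of $p$ in $\cG_t$ contains no three vertices that are
independent in $\cH_t$. Let $\sigma_q$ be one plus the degree of $q$ in $\cH_t$. Applying
Lemma \ref{lem:comb}(b) to the subgraph of $\cH_t$ induced on $\Gamma(p)$ gives
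$\sum_{q\in\Gamma(p)}1/\sigma_q\le2$. Therefore
\[
2|\cG_t|\le\sum_{\{p,q\}\in\cG_t}\Big(\frac{\sigma_p}{\sigma_q}+\frac{\sigma_q}{\sigma_p}\Big)
=\sum_p\sigma_p\sum_{q\in\Gamma(p)}\frac1{\sigma_q}\le2\sum_p\sigma_p=2n+4|\cH_t|.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:e}
For every integer $K\ge2$, we have $S(K)\ge\ln K$. Consequently, if a family of strategies
reaches order at least $\gamma\rho^t$ within $tN$ rotations for all $n$ and $t$, with $\rho$
and $\gamma>0$ independent of $n$, then $\rho\le e$.
\end{theorem}

\begin{proof}
Take a sequence of length $L_n(K)$ that brings all levels to $K$. It has exactly $L_n(K)$
jumps. Consider a jump $(a,b)$ with ratio $x=b/a$. It puts its pair into $\cG_t$ exactly when
$a\le t<b/2.7$. It puts its pair into $\cH_t$ exactly when $\max\{a/2,b/4\}\le t<a/1.7$. With
respect to the measure $dt/t$, these two sets have the sizes
\[
g(x)=\ln^+\frac x{2.7},\qquad h(x)=\ln^+\frac{\min\{2,4/x\}}{1.7}.
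\]
The sets of the first kind lie in $[1,K]$, and they are disjoint for different jumps of the
same pair. Integrating Lemma \ref{lem:GH} over $[1,K]$ therefore gives
\begin{equation}\label{eq:int}
\sum_{\text{jumps}}\big(g(x)-2h(x)\big)\le n\ln K.
\end{equation}

Next, we have
\begin{equation}\label{eq:dual}
\ln x\le1+0.94\,\big(g(x)-2h(x)\big)\qquad(1\le x\le3).
\end{equation}
Indeed, both sides are piecewise linear in $\ln x$, so it suffices to check the points
$x=1,\ 2,\ 40/17,\ 2.7,\ 3$. There the left side is at most
$0,\ 0.6932,\ 0.856,\ 0.994,\ 1.0987$, and the right side is at least
$0.6944,\ 0.6944,\ 1,\ 1,\ 1.0990$, respectively.

For a long jump, the right side of \eqref{eq:dual} is positive and the left side is at most
$\ln K$. The ratios of the jumps of each pair have product $K$. Summing \eqref{eq:dual} over
all jumps, and using \eqref{eq:int} and Lemma \ref{lem:jump}(b), we obtain
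\[
N\ln K\le L_n(K)+0.94\,n\ln K+\tfrac12Kn\ln K.
\]
Divide by $N$, let $n\to\infty$, and apply Theorem \ref{thm:sharp}. This gives
$S(K)\ge\ln K$. A family as in the statement, with $\rho>1$, gives
$S(K)\le\ln K/\ln\rho+O(1)$ as $K\to\infty$. Hence $\rho\le e$.
\end{proof}

\section{Conclusions}\label{Sec:Con}

We have studied how many Jacobi rotations are needed to pass from precision $\upsilon$ to
precision $\upsilon^K$ when the eigenvalues are simple and $\upsilon\to0$. The count is now
known exactly for $K\le3$, and asymptotically in $n$ for $K\le7$. In particular, the order
associated with consecutive IEEE formats costs about one and a half sweeps instead of two.
For large $K$, Algorithm \ref{alg:fano} improves on the exponent $3^{4/5}$.

We have not determined the best exponent that holds uniformly in $n$; it lies between $2.435$
and $e$. We also do not know whether $R_n(K)=L_n(K)$ for all $n$ and $K$. The lower bounds
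concern the off-diagonal norm, so they do not apply as they stand to rules such as that of
\cite{SN}, which stop once the eigenvalues are accurate. Finally, we have counted rotations
and have not run numerical experiments. The running time of these orderings, and their
behavior for clustered eigenvalues, remain to be studied.

\end{document}
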